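# Comparing Numbers of Contingency Tables Beyond Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counting scheme of Kijima and Matsui rests on the fact that evening out the row sums, in the sense of majorization, never decreases the number of contingency tables. We study how far this fact extends. We prove that it holds for discrete third order stochastic dominance, and that it fails by an exponential factor at fourth order. Any valid criterion that is preserved by shifting and scaling the row sums is covered by ours after scaling by $m!$, where $m$ is the number of rows. For two arbitrary row sum vectors of total $N$, we determine the largest ratio of the two counts over all column sums, within a factor $(\mathrm e(1+N/m))^m$.

## 1 Introduction

Let $T(r,s)$ be the number of contingency tables with margins $(r,s)$, that is, of nonnegative integer $m\times n$ matrices with row sums $r$ and column sums $s$. Kijima and Matsui [6] reduced the approximation of $T(r,s)$ to sampling. Their reduction subtracts $\lceil s_n/m\rceil$ from the last cell of a largest row, and they showed that at least a fraction $1/m$ of the tables survive. A polynomial time sampler for arbitrary margins, which they left open, was announced in 2026 [8].

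Their analysis rests on a comparison that is valid for all column sums [6, Lemma 3]: moving two row sums closer together does not decrease $T$. Equivalently,
$$T(r,s)\ge T(r',s)\quad\text{for every } s \tag{1}$$
whenever $r'$ majorizes $r$. Barvinok [1] derived this from the monotonicity of Kostka numbers, and Pak [9] discusses both proofs. Later work established forms of log-concavity of $T$ in the margins [1, 3]. Symmetry and log-concavity alone cannot give (1) for further pairs, since the indicator function of the vectors majorized by $r'$ has both properties. Heaton and Shankar [5] found a related inequality outside majorization, but it concerns values of normalized symmetric polynomials and does not compare numbers of tables.

In this paper, we ask which other pairs $r,r'$ satisfy (1), and how badly (1) can fail. Majorization is the second order member of the hierarchy of stochastic dominance relations. We prove (1) for the third order member on the integers, and disprove it for the fourth. For instance, neither of $r=(5,2,2)$ and $r'=(4,4,1)$ majorizes the other, yet our theorem gives (1). The two counts are 33 and 30 for $s=(3,3,3)$, and 756 and 630 for $s=(1,\dots,1)$. We know of no earlier general criterion for (1) beyond majorization.

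Our proof has two ingredients. The first is a pair of linear inequalities for three rows, obtained from differential operators. The second is a way to chain these inequalities, in which one unit is allowed to sit between two rows. A termwise comparison of Kostka numbers cannot replace them, since $K_{r'r'}=1$ while $K_{r'r}=0$ unless $r'$ majorizes $r$.

Section 2 defines the orders, and Section 3 proves the third order theorem. Section 4 gives a lower bound on $T(r,s)/T(r',s)$ for every pair, with nearly matching examples. Section 5 shows the limits of improvement. Section 6 examines which rows the reduction of [6] can use, and Section 7 concludes.

## 2 Orders on row sums

We write $\mathbb Z_+$ for the nonnegative integers, $x_+=\max\{x,0\}$, $e_i$ for the $i$th unit vector and $\mathbf 1=(1,\dots,1)$. Throughout, $r,r'\in\mathbb Z_+^m$ have the same total $N\ge1$. "Every $s$" means every nonnegative integer vector of that total, of any length. We put $T(y,s)=0$ if $y$ has a negative entry or the totals differ.

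Let $h_b(z)$ be the sum of all monomials of degree $b$ in $z_1,\dots,z_m$, and let $h_s=\prod_jh_{s_j}$. Then $T(y,s)$ is the coefficient $[z^y]h_s$.

For $k\ge2$, we write $r\succeq_k r'$ if
$$\sum_{i=1}^m\binom{(b-r_i)_+}{k-1}\le\sum_{i=1}^m\binom{(b-r'_i)_+}{k-1}\qquad\text{for all } b\in\mathbb Z .$$
This is $k$th order stochastic dominance on the integer grid [4]. The third order relation goes back to Whitmore [11]. The relation $r\succeq_2r'$ says that $r'$ majorizes $r$, and summing over $b$ shows that $\succeq_k$ implies $\succeq_{k+1}$. For the example in Section 1 and $k=3$, the right side exceeds the left by 1 at $b=3,4$, and the sides are equal elsewhere.

For $x,x'\in\mathbb Z_+^m$ and real $c$, put
$$\nu_{x,x'}(c)=\#\{i\mid x_i>c\}-\#\{i\mid x'_i>c\}.$$
For integers $b,y$ we have $\sum_{c\ge y}(b-c)_+=\binom{(b+1-y)_+}{2}$. Hence
$$\sum_{c\in\mathbb Z}\nu_{r,r'}(c)(b-c)_+=\sum_i\binom{(b+1-r'_i)_+}{2}-\sum_i\binom{(b+1-r_i)_+}{2},\tag{2}$$
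and $r\succeq_3r'$ exactly when (2) is nonnegative for all integers $b$.

## 3 Third order monotonicity of the number of tables

**Theorem 1** *If $r\succeq_3r'$, then $T(r,s)\ge T(r',s)$ for every $s$.*

In this section we fix $s$ and write $T(y)=T(y,s)$. We begin with two local inequalities.

**Lemma 2** *Let $y\in\mathbb Z_+^m$, and let $y_j=\lambda y_i+(1-\lambda)y_k$ lie strictly between $y_i$ and $y_k$. Then*
$$T(y+e_j)\le\lambda T(y+e_i)+(1-\lambda)T(y+e_k),\tag{3}$$
$$T(y-e_j)\ge\lambda T(y-e_i)+(1-\lambda)T(y-e_k).\tag{4}$$

*Proof:* As in [6], we may fix the entries of all the other rows and sum over their possible values. So assume that $m=3$ and $y_1>y_2>y_3$.

Let $\sum_{\rm cyc}$ run over the cyclic shifts $(i,j,k)$ of $(1,2,3)$. Put $\theta_i=z_i\,\partial/\partial z_i$, and define
$$D_+=\sum_{\rm cyc}z_i^{-1}(\theta_j-\theta_k)=\frac1{z_1z_2z_3}\sum_{\rm cyc}(z_j-z_k)z_i\theta_i,$$
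$$D_-=\sum_{\rm cyc}z_i(\theta_j-\theta_k)=-\sum_{\rm cyc}(z_j-z_k)\theta_i .$$
Then $[z^y]D_\pm h_s=\sum_{\rm cyc}(y_j-y_k)T(y\pm e_i)$. Thus (3) and (4) say that $[z^y]D_+h_s\ge0$ and $[z^y]D_-h_s\le0$.

Let $\Delta=(z_1-z_2)(z_1-z_3)(z_2-z_3)$ and $H=\sum_bh_bt^b=\prod_i(1-tz_i)^{-1}$. We have $\theta_iH=H\sum_{a\ge1}t^az_i^a$. The bialternant formula [7, I.3] gives $\sum_{\rm cyc}(z_j-z_k)z_i^a=\Delta h_{a-2}$ for $a\ge1$, where $h_{-1}=0$. Therefore
$$D_+H=\frac{\Delta}{z_1z_2z_3}\,tH^2,\qquad D_-H=-\Delta\,t^2H^2 .$$
Both operators obey the product rule. It follows that
$$D_+h_s=\frac{\Delta A_+}{z_1z_2z_3},\qquad D_-h_s=-\Delta A_-,$$
where $A_+$ and $A_-$ are sums of products of the polynomials $h_b$.

For $w_1>w_2>w_3\ge0$, the number $[z^w]\Delta A_\pm$ is the coefficient in $A_\pm$ of the Schur polynomial of shape $w-(2,1,0)$. It is nonnegative by Pieri's rule [7, I.5]. Taking $w=y+\mathbf 1$ gives (3), and taking $w=y$ gives (4). □

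Now let $x\in\mathbb Z_+^m$ have total $N-1$. We define $f_x$ on $[\min_ix_i,\infty)$ by
$$f_x(x_i)=T(x+e_i)\qquad(i=1,\dots,m).$$
We interpolate linearly between consecutive values $x_i$, which we call *nodes*, and keep $f_x$ constant after the last node. The function is well defined because $T$ is symmetric. It is nonincreasing by [6, Lemma 3], and convex by (3). One may think of $f_x(u)$ as the count when the last unit is added to a row of length $u$, whether or not such a row exists.

The next lemma pairs a transfer between two rows with a compensating move of $u$. It is modelled on the composite transfers of Shorrocks and Foster [10].

**Lemma 3** *Let $i\ne j$, $x_i=c+1\ge1$, $x_j=d$ and $\hat x=x-e_i+e_j$. Suppose that $c<d\le u$ or $\min_lx_l\le u\le d<c$. Then $\hat u=u+c-d$ lies in the domain of $f_{\hat x}$, and $f_x(u)\ge f_{\hat x}(\hat u)$.*

*Proof:* In the first case $\hat u\ge c=\hat x_i$. In the second, $\hat u\ge\min_lx_l+1\ge\min_l\hat x_l$.

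The permitted values of $u$ form an interval whose finite endpoints are nodes of $f_x$. On this interval $f_{\hat x}(u+c-d)$ is convex and nonincreasing. So it suffices to consider a node $u=x_k$.

If $u=d$, both sides equal $T(x+e_j)=T(\hat x+e_i)$. Otherwise $k\notin\{i,j\}$, and $d=\lambda c+(1-\lambda)u$ lies strictly between $c$ and $u$. We apply (4) to $y=x+e_j+e_k$, whose entries in rows $i,j,k$ are $c+1,d+1,u+1$. Together with convexity, this gives
$$f_x(u)\ge\lambda f_{\hat x}(u)+(1-\lambda)f_{\hat x}(c)\ge f_{\hat x}(\lambda u+(1-\lambda)c)=f_{\hat x}(\hat u).\qquad\square$$

It remains to find a sequence of such moves from $r$ to $r'$. Consider a pair $(x,u)$, where $x\in\mathbb Z_+^m$ has total $N-1$ and $u\ge\min_ix_i$ is an integer. Put $\nu=\nu_{x,r'}$, so that $\sum_{c\in\mathbb Z}\nu(c)=-1$. We call an integer $c$ a *surplus point* if $\nu(c)>0$, and a *deficit point* if $\nu(c)<0$. Define
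$$G(b)=(b-u)_++\sum_{c\in\mathbb Z}\nu(c)(b-c)_+\qquad(b\in\mathbb R).$$
This function is piecewise linear with integer slopes, and it is constant for large $b$. We call $(x,u)$ *admissible* if

- (A1) $G(b)\ge0$ for all $b$, and
- (A2) no surplus point $c$ and deficit point $d$ satisfy $u<c<d$.

**Lemma 4** *If $(x,u)$ is admissible, then $f_x(u)\ge T(r')$.*

*Proof:* We use induction on $\sum_c\nu(c)_+$. Let $d^*$ be the largest deficit point. Let $c^-$ be the largest surplus point below $d^*$, with $c^-=-\infty$ if there is none. Let $d$ be the smallest deficit point above $c^-$. Condition (A2) says that $c^-\le u$.

For every integer $a$,
$$\#\{i\mid x_i=a\}\ge\nu(a-1)-\nu(a).\tag{5}$$
Since $\nu(d-1)\ge0>\nu(d)$, some row $j$ has $x_j=d$.

Suppose that there is no surplus point. Then $\nu(d)=-1$ and $\nu$ vanishes at the other integers, so $x+e_j$ is a rearrangement of $r'$. Condition (A1) gives $u\le d$, and hence $f_x(u)\ge f_x(d)=T(r')$.

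Now suppose that there is a surplus point. We choose one, $c$, as follows.

1. *$u\le d$, and some surplus point exceeds $d^*$.* Let $c$ be the largest surplus point. Then $u\le d<c$.
2. *$u>d$.* Here $c^-$ is finite, since otherwise $G(d+1)=\nu(d)<0$. Let $c=c^-$. Then $c<d<u$.
3. *$u\le d$, and no surplus point exceeds $d^*$.* Here $c^-$ is the largest surplus point. We first replace $u$ by $d$, which does not increase $f_x(u)$ and preserves (A2). The function $G$ is unchanged up to the old value of $u$. At a noninteger $b$ beyond that value, its new slope is $-1_{b<d}-\sum_{a>b}\nu(a)\ge0$. So (A1) is also preserved. Let $c=c^-$. Then $c<d=u$.

In every case $\nu(c)>0\ge\nu(c+1)$, so (5) gives a row $i$ with $x_i=c+1$. If $c+1=d$, then (5) gives at least two such rows, so we can take $i\ne j$. Lemma 3 now gives a pair $(\hat x,\hat u)$ with $f_x(u)\ge f_{\hat x}(\hat u)$.

The move lowers $\nu(c)$ by one and raises $\nu(d)$ by one. It creates no new surplus or deficit point, and it lowers $\sum\nu_+$ by one. Thus we only need to show that $(\hat x,\hat u)$ is admissible.

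Put $b_0=\min\{c,u\}$. Since $b_0\ge c^-$,
$$\text{no surplus point $c'$ and deficit point $d'$ satisfy } b_0<c'<d'.\tag{6}$$
As $\hat u\ge b_0$, this proves (A2).

Let $\hat G$ be the function of the new pair. The difference
$$\hat G(b)-G(b)=(b-\hat u)_++(b-d)_+-(b-u)_+-(b-c)_+$$
vanishes for $b\le b_0$ and for large $b$. Suppose that $\hat G$ takes a negative value. Then there are nonintegers $b_1,b_2$ with $b_0<b_1<b_2$ such that $\hat G$ has slope at most $-1$ at $b_1$ and at least $1$ at $b_2$.

The term $(b-\hat u)_+$ accounts for at most one unit of this increase in slope, so a surplus point lies in $(b_1,b_2)$. The slope is eventually zero, so a deficit point lies above $b_2$. This contradicts (6), and (A1) follows. □

We can now prove Theorem 1.

*Proof:* Choose $k$ with $r_k=\max_ir_i$, and put $x=r-e_k$ and $u=r_k-1$. At integers $b$, the value $G(b)$ equals (2), and $G$ is linear between them. So (A1) holds. No surplus point exceeds $u$, so (A2) holds. By Lemma 4, $T(r)=f_x(u)\ge T(r')$. □

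## 4 Bounds for arbitrary row sums

In this section, we measure how badly (1) can fail. For $K>0$ and $y\ge0$, define
$$\varphi_K(y)=\int_y^\infty\Bigl(\ln\frac Kv\Bigr)_+dv=\begin{cases}K-y-y\ln(K/y)&(y\le K),\\0&(y>K),\end{cases}$$
where $\varphi_K(0)=K$. Put
$$\Phi(K)=\sum_{i=1}^m\bigl(\varphi_K(r_i)-\varphi_K(r'_i)\bigr),\qquad\Gamma(r,r')=\sup_{K>0}\Phi(K).$$
The function $\Phi$ tends to $0$ as $K\to0$ and is constant for $K\ge N$. So $\Gamma$ is finite and nonnegative. Also $\Gamma(Lr,Lr')=L\,\Gamma(r,r')$.

A *hook* is a column sum vector $s^{(j)}=(1,\dots,1,N-j)$ that begins with $j$ ones, where $0\le j\le N$.

**Theorem 5** *Let $C=(\mathrm e(1+N/m))^m$. For all $r,r'$ and every $s$,*
$$T(r,s)\ge C^{-1}\mathrm e^{-\Gamma(r,r')}\,T(r',s).$$
*Conversely, some hook $s$ satisfies $T(r,s)\le C\,\mathrm e^{-\Gamma(r,r')}\,T(r',s)$.*

When the row sums are multiplied by $L$, the exponent $\Gamma$ scales linearly while $\ln C=O(\ln L)$. So the theorem gives the exact exponential rate of the worst case.

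We use two published results. A homogeneous polynomial $F=\sum_yF_yz^y$ is called *denormalized Lorentzian* if $\sum_yF_yz^y/\prod_iy_i!$ is Lorentzian. Brändén and Huh [2] showed that this class is closed under products (see [3, Proposition 4.6]). Extending Gurvits's capacity method, Brändén, Leake and Pak [3, Section 5] showed that every such $F$ of degree $N$ satisfies
$$\inf_{z>0}F(z)z^{-r}\le F_r\prod_i\mathrm e(r_i+1).$$
The normalization of $h_b$ is $(z_1+\dots+z_m)^b/b!$, which is Lorentzian. Also $\prod_i\mathrm e(r_i+1)\le C$ by the inequality of arithmetic and geometric means. Hence
$$\inf_{z>0}h_s(z)z^{-r}\le C\,T(r,s).\tag{7}$$

**Lemma 6** *Let $W(\zeta)=\sum_{a\ge1}w_a\zeta^a$ be a nonzero polynomial with all $w_a\ge0$, and let $\psi(y)=\inf_{\zeta>0}(W(\zeta)-y\ln\zeta)$. Then $\sum_i\psi(r'_i)-\sum_i\psi(r_i)\le\Gamma(r,r')$.*

*Proof:* For $v>0$, let $\zeta(v)$ be the positive solution of $\sum_aaw_a\zeta^a=v$. Then $\psi'(v)=-\ln\zeta(v)$.

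As a function of $\ln\zeta$, the quantity $\ln\sum_aaw_a\zeta^a$ is convex and has derivative at least 1. So $\eta(v)=d\ln\zeta/d\ln v$ is nonincreasing, with values in $(0,1]$. In particular $\ln\zeta(v)=O(|\ln v|)$ as $v\to0$, and $\psi$ is continuous at $0$.

Let $\nu=\nu_{r,r'}$ and $S(v)=\int_0^v\nu$. Then $|S(v)|\le mv$ and $S(N)=0$. From $\Phi(K)=-\int_0^K\nu(v)\ln(K/v)\,dv$ we get $\Phi'(K)=-S(K)/K$. Integrating by parts twice,
$$\begin{aligned}\sum_i\psi(r'_i)-\sum_i\psi(r_i)&=\int_0^N\nu(v)\ln\zeta(v)\,dv=\int_0^N\Phi'(v)\eta(v)\,dv\\&=\Phi(N)\eta(N)+\int_0^N\Phi(v)\bigl(-\eta'(v)\bigr)\,dv\le\Gamma\,\eta(0+)\le\Gamma.\qquad\square\end{aligned}$$

We now prove Theorem 5.

*Proof:* Let $p_a=\sum_iz_i^a$. By Newton's identity $bh_b=\sum_{a=1}^bp_ah_{b-a}$, the polynomial $h_s$ is a nonnegative combination of products $P=\prod_ap_a^{n_a}$ of degree $N$.

Fix such a $P$ and a positive vector $\xi$, and define $W$ by $w_a=n_a/p_a(\xi)$. Since $\ln t\le t-1$, every positive vector $z$ satisfies
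$$\ln P(z)\le\ln P(\xi)+\sum_iW(z_i)-\sum_iW(\xi_i).$$
Also $W(\xi_i)\ge\psi(r_i)+r_i\ln\xi_i$. With Lemma 6, we obtain
$$[z^{r'}]P\le\inf_{z>0}P(z)z^{-r'}\le P(\xi)\exp\Bigl(\sum_i\psi(r'_i)-\sum_iW(\xi_i)\Bigr)\le\mathrm e^{\Gamma}P(\xi)\xi^{-r}.$$
Summing over the combination gives $T(r',s)\le\mathrm e^\Gamma h_s(\xi)\xi^{-r}$ for every $\xi$. The first assertion follows from (7).

For the second assertion, let $\pi_K(y)$ be the probability that a Poisson variable of mean $K$ is at most $y$. The bound $y!\le\mathrm e(y+1)(y/\mathrm e)^y$ gives
$$\frac{\mathrm e^{-K}K^y}{y!}\ge\frac{\mathrm e^{-\varphi_K(y)}}{\mathrm e(y+1)}\qquad(y\in\mathbb Z_+,\ y\le K).\tag{8}$$
For $y>K$ we have $\pi_K(y)\ge\pi_y(y)$. Combining these facts with Chernoff's bound,
$$\frac{\mathrm e^{-\varphi_K(y)}}{\mathrm e(y+1)}\le\pi_K(y)\le\mathrm e^{-\varphi_K(y)}\qquad(y\in\mathbb Z_+).\tag{9}$$

We classify the tables with column sums $s^{(j)}$ by the row sums $y$ of their first $j$ columns. This gives
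$$T(r,s^{(j)})=\sum_{0\le y\le r,\ \sum_i y_i=j}\frac{j!}{y_1!\cdots y_m!},\tag{10}$$
and so $\sum_jT(r,s^{(j)})K^j/j!=\mathrm e^{mK}\prod_i\pi_K(r_i)$. The same holds for $r'$. Thus, for every $K>0$,
$$\max_j\frac{T(r',s^{(j)})}{T(r,s^{(j)})}\ge\prod_i\frac{\pi_K(r'_i)}{\pi_K(r_i)}\ge\frac{\mathrm e^{\Phi(K)}}{C}.$$
Taking the supremum over $K$ finishes the proof. □

## 5 Limits of improvement

Majorization is preserved when both vectors are shifted or scaled. The next theorem shows that no criterion with this property can go beyond third order. For real $b$, put
$$Q(b)=\sum_i(b-r'_i)_+^2-\sum_i(b-r_i)_+^2 .$$
The condition $Q\ge0$ is third order stochastic dominance on the real line.

**Theorem 7** *For integers $a\ge0$ and $L\ge1$, let $R=L(r+a\mathbf 1)$ and $R'=L(r'+a\mathbf 1)$.*

1. *If $Q(b)\ge0$ for all real $b$ and $m!$ divides $L$, then $R\succeq_3R'$. Hence $T(R,s)\ge T(R',s)$ for every $s$.*
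2. *If $Q(b)<0$ for some real $b$, then there are $a$ and $\gamma>0$ such that, for every large $L$, some hook $s$ satisfies $T(R,s)\le\mathrm e^{-\gamma L}T(R',s)$.*

*Proof:* 1. Let $\nu=\nu_{R,R'}$. For integers $b$, put
$$G(b)=\sum_c\nu(c)(b-c)_+,\qquad S(b)=G(b)-G(b-1)=\sum_{c<b}\nu(c).$$
Suppose that $G$ takes a negative value, and let $b$ be the first integer at which it is minimal. Then $S(b)<0\le S(b+1)=S(b)+\nu(b)$. So $1\le\nu(b)\le m$, and $\nu(b)$ divides $L$.

Write $b=qL+l$ with $0\le l<L$. The function $\nu$ is constant on each block of $L$ integers that starts at a multiple of $L$. Thus $L$ divides $S(qL)$, and $S(b)=S(qL)+l\nu(b)$ is a multiple of $\nu(b)$. This forces $S(b+1)=0$, so $G(b+1)=G(b)<0$.

On the other hand, (2) and the identity $\binom{x_+}2+\binom{(x+1)_+}2=x_+^2$ for integers $x$ give
$$G(b)+G(b+1)=L^2\,Q\Bigl(\frac{b+1}L-a\Bigr)\ge0.$$
This is a contradiction. So $R\succeq_3R'$, and Theorem 1 applies.

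2. For fixed $y$ and $a\to\infty$, we have $\varphi_{a+b}(a+y)=(b-y)_+^2/(2a)+O(a^{-2})$. Hence, for large $a$,
$$\Gamma(r+a\mathbf 1,r'+a\mathbf 1)\ge-\frac{Q(b)}{2a}+O(a^{-2})>0.$$
Fix such an $a$, and let $\gamma$ be half of the left side. Then $\Gamma(R,R')=2\gamma L$. The factor $C$ of Theorem 5 is polynomial in $L$, and the claim follows. □

**Corollary 8** *There are four-rowed pairs $R\succeq_4R'$ of arbitrarily large total, and column sums $s$, for which $T(R,s)/T(R',s)$ is exponentially small in the total.*

*Proof:* Take the classical Prouhet–Tarry–Escott pair $r=(1,2,9,10)$ and $r'=(0,4,7,11)$. Both vectors have power sums $22$, $186$, $1738$ in degrees $1,2,3$. We have $Q(8)=81-85<0$. By Theorem 7, it suffices to show that $R\succeq_4R'$ for all $a$ and $L$.

Let $E(b)=\sum_i\binom{(b-R'_i)_+}3-\sum_i\binom{(b-R_i)_+}3$. This sequence has finite support, because $R$ and $R'$ have equal power sums up to degree 3. Its third forward difference is $\nu_{R,R'}$, which has the sign pattern $+,-,+,-$.

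Differencing a nonzero sequence of finite support adds at least one sign change, and keeps the sign of the first nonzero term. So $E$ has no sign change, and $E\ge0$. □

For three rows, none of which exceeds half the total, the converse of Theorem 1 needs no shifting or scaling.

**Theorem 9** *Let $m=3$, and let all entries of $r$ and $r'$ be at most $N/2$. Then (1) holds if and only if $r\succeq_3r'$.*

*Proof:* Assume (1). We have $T(r,(b,N-b))=[t^b](1-t)^{-3}\prod_i(1-t^{r_i+1})$. Any two row sums add up to at least $N/2$. So for $0\le b\le N/2$,
$$T(r,(b,N-b))=\binom{b+2}2-\sum_i\binom{(b+1-r_i)_+}2,$$
and likewise for $r'$. Thus (2) is nonnegative in this range. It is zero for $b<0$ and constant for $b\ge\lfloor N/2\rfloor$, so $r\succeq_3r'$. The other direction is Theorem 1. □

## 6 Choice of the row in the reduction

We return to the scheme of [6], where $m,n\ge2$ and all margins are positive. Let $\rho_i(r,s)$ be the fraction of tables $X$ with $X_{in}\ge\lceil s_n/m\rceil$. Theorem 1 of [6] gives $\rho_i\ge1/m$ for a largest row. The next theorem shows that any row of at least average size has this guarantee when $s_n\le m$. For unrestricted $s_n$, every row other than a largest one fails once the row sums are scaled up.

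**Theorem 10** *Fix a positive vector $r$ and a row $i$.*

1. *The minimum of $\rho_i(r,s)$, over all $s$ of any length with last entry at most $m$, equals $\min\{1/m,\ r_i/N\}$.*
2. *If $r_i<\max_lr_l$, then there is $\gamma>0$ such that, for every large $L$, some hook $s$ satisfies $\rho_i(Lr,s)\le\mathrm e^{-\gamma L}$.*

*Proof:* 1. Here $\rho_l=T(r-e_l,s-e_n)/T(r,s)$. Append a row of sum zero. By (4) and [6, Lemma 3], the points $(0,0)$ and $(r_l,\rho_l)$ lie on the graph of a concave nondecreasing function $g$.

The last column has a positive entry, so $\sum_l\rho_l\ge1$. Jensen's inequality gives $g(N/m)\ge1/m$. If $r_i\ge N/m$, then $g(r_i)\ge1/m$ by monotonicity. Otherwise $g(r_i)\ge r_i/N$ by concavity. The value $1/m$ occurs for $s=(N-1,1)$, and the value $r_i/N$ occurs for $s=(1,\dots,1)$.

2. Put $K=Lr_i$, $y_l=\min\{Lr_l,K\}$ and $j=\sum_ly_l$. Let $s$ be the hook $s^{(j)}$ of total $LN$. Then $s_n\ge L$, so $t=\lceil s_n/m\rceil\ge L/m$. If $t>K$ then $\rho_i=0$, so assume that $t\le K$.

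By (10), the row sums $Y_l$ of the first $j$ columns of a uniform table are distributed as independent Poisson variables of mean $K$, conditioned on $Y\le Lr$ and $\sum_lY_l=j$. The conditioning event contains $\{Y=y\}$, and $X_{in}\ge t$ means $Y_i\le K-t$. Since $\varphi_K(y_l)=\varphi_K(Lr_l)$, the bounds (8) and (9) give
$$\rho_i\le\frac{\pi_K(K-t)\prod_{l\ne i}\pi_K(Lr_l)}{\prod_l\mathrm e^{-K}K^{y_l}/y_l!}\le(\mathrm e(K+1))^m\,\mathrm e^{-\varphi_K(K-t)}.$$
Finally, $\varphi_K(K-t)\ge t^2/(2K)\ge L/(2m^2r_i)$. □

## 7 Conclusion and future work

The comparison lemma of Kijima and Matsui extends by exactly one step in the hierarchy of stochastic dominance. For arbitrary row sums, hooks are the least favourable column sums up to a factor $(\mathrm e(1+N/m))^{2m}$.

We have not characterized all pairs that satisfy (1). Theorem 9 does so only for three rows with no row sum above $N/2$, and Theorem 7 concerns criteria that survive shifting and scaling. The general case remains open, as does the complexity of deciding (1). It would also be interesting to prove (3) and (4) by explicit injections.
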